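# A Sharp Memory–Query Trade-off for Time-Invariant Sketched Zeroth-Order Methods on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Chang and Chen (2025) showed that descent along an obliviously sketched gradient minimizes a $\mu$-strongly convex quadratic with Hessian $A$ using $\tilde{\mathcal O}(\mathrm{tr}(A)/\mu\cdot\log\frac1\epsilon)$ function values. Their method stores one vector. We determine how far this bound can be improved by methods that store $M$ vectors and update them linearly with constant scalar coefficients. The methods use exact function values and fresh Gaussian, Rademacher, Hadamard or sparse sketches.

For every $M$ and every profile of upper bounds on the eigenvalues, we find the optimal worst-case number of queries per asymptotic $e$-fold decrease of the expected error, up to absolute constants. Each stored vector buys one tangent line to the curve $\sqrt{\lambda/\mu}$. For the profile $i^{-2}$ in dimension $d$, the optimum is $\Theta(M^2d^{1+1/(2M-1)})$ when $M\le\ln d$. For Gaussian sketches, a version of the lower bound holds almost surely. We also give a counterexample to a previously stated $\mathrm{tr}(A^{1/2})/\sqrt\mu$ guarantee for a two-vector method.

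**Keywords:** zeroth-order optimization, randomized sketching, momentum, lower bounds, rational approximation

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ \phi(x)=\phi^*+\tfrac12(x-x^*)^\top A(x-x^*),\qquad A\succeq\mu I,$$
when only exact values of $\phi$ are available. Central differences along the columns of a sketch $S\in\mathbb R^{d\times\ell}$ produce the vector $SS^\top\nabla\phi(x)$ from $2\ell$ queries. Ye et al. (2025) proved that descending along this vector costs about $\mathrm{tr}(A)/\mu$ queries per constant-factor decrease of the error, for several families of oblivious sketches.

A main attraction of such methods is their small memory footprint (Malladi et al. 2023). Momentum can make them faster, but each momentum buffer is as large as the iterate. This raises two questions.

- How many queries does each additional vector save?
- Is one buffer enough for full acceleration, as it is with exact gradients?

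We answer both for linear methods with constant scalar coefficients. Suppose the eigenvalues of $A$ are known to satisfy $\mu\le\lambda_i\le\Lambda_i$. The tangent to $\sqrt{\lambda/\mu}$ at $\theta$ is $(\lambda+\theta)/(2\sqrt{\mu\theta})$. Take a weighted harmonic mean of $M$ tangents, and sum it over the profile:
$$R(\lambda)=\Big(\sum_{k=1}^M w_k\frac{2\sqrt{\mu\theta_k}}{\lambda+\theta_k}\Big)^{-1},\qquad \mathcal Q_M(\Lambda)=\min_{w,\theta}\sum_{i=1}^dR(\Lambda_i).\tag{1}$$
Here $w$ is a probability vector, $\theta_1=\mu$, and $\theta_2,\dots,\theta_M>0$ are free.

We prove that the best such method with $M$ vectors needs $\Theta(\mathcal Q_M(\Lambda))$ queries per asymptotic $e$-fold decrease of the expected error, in the worst case over these Hessians. The case $M=1$ is the trace bound of Ye et al. For $\Lambda_i=i^{-2}$ and $\mu=d^{-2}$, the orders are as follows.

| Stored vectors | $1$ | $2$ | $3$ | $M\le\ln d$ | $M\ge\ln d$ |
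|---|---|---|---|---|---|
| Optimal cost | $d^2$ | $d^{4/3}$ | $d^{6/5}$ | $M^2d^{1+1/(2M-1)}$ | $d\ln^2d$ |

### 1.1. Related Work

Nesterov and Spokoiny (2017) accelerated Gaussian random search to $d\sqrt{\|A\|/\mu}$ queries per $e$-fold decrease. Yue et al. (2023) proved the trace bound for Gaussian directions and noted that the Nesterov–Spokoiny scheme gives $\sqrt{d\,\mathrm{tr}(A)/\mu}$, which is $d^{3/2}$ in the example above. They also stated the bound $\mathrm{tr}(A^{1/2})/\sqrt\mu$ for a two-vector method. Section 5 shows that this last statement fails.

Song et al. (2026) analyze the mean-square stability of particular zeroth-order methods with momentum. The preprint arXiv:2612.24408 gives a lower bound for constant-step zeroth-order SGD. Dorn et al. (2026) and Wu et al. (2026) prove oracle lower bounds in terms of dimension, conditioning and accuracy, without a memory restriction.

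The closest work concerns SGD for least squares. Yarotsky and Velikanov (2024) show that stationary finite memory does not change the exponent of power-law convergence in infinite dimension. Yarotsky (2025) improves that exponent with infinite memory and approximates the resulting method by finite-memory ones. Our construction uses rational functions of the same type as his approximations, and its update resembles aggregated momentum (Lucas et al. 2019). To our knowledge, matching bounds for every memory size and every profile were not known.

Several of our tools are classical. The model of time-invariant methods follows Lessard et al. (2016) and Arjevani et al. (2016). Lemma 2 is a form of the mean-square stability criterion of Willems and Blankenship (1971). The conformal map in Lemma 3 comes from the gain-margin problem (Tannenbaum 1980), and the covering in Lemma 5 is Cartan's argument.

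### 1.2. Contributions

All results concern quadratics, exact values, and the time-invariant linear methods of Definition 1.

- **A method for each memory size.** We construct a method with $M-1$ momentum buffers whose cost is $\mathcal O(\mathcal Q_M)$, with a non-asymptotic guarantee (Theorem 1).
- **A matching lower bound.** For any coefficients and sketch size, the worst-case asymptotic cost in expectation is $\Omega(\mathcal Q_M)$ (Theorem 2). For Gaussian sketches the bound holds almost surely, after capping a constant number of entries of the profile (Theorem 3).
- **A strict hierarchy.** For each profile $i^{-a}$ with $a>1$, every additional vector lowers the exponent of $d$. For every profile, logarithmically many vectors are as good as any number, up to constants (Section 5).

## 2. Problem Setting and Challenges

### 2.1. Notations

The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. A profile is a list $\Lambda_1\ge\dots\ge\Lambda_d\ge\mu$. We put $L=\Lambda_1$ and $\kappa=L/\mu$. The average over the circle $z=re^{i\varphi}$ is written $\langle\cdot\rangle$.

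The function $R$ in (1) is increasing. It satisfies $R(\lambda)\ge\sqrt{\lambda/\mu}$, and $R(t\lambda)\ge tR(\lambda)$ for $0<t\le1$. Moving a node $\theta_k$ to the nearest point of $[\mu,L]$ can only decrease $R$ on $[\mu,L]$, so the minimum in (1) is attained with all nodes in that interval.

### 2.2. Assumptions

**Assumption 1.** The objective belongs to $\mathcal C(\Lambda)$, the class of quadratics whose Hessian eigenvalues, in decreasing order, satisfy $\mu\le\lambda_i\le\Lambda_i$. The eigenvectors and the minimizer are arbitrary. Function values are exact.

**Assumption 2.** The sketches $S_t\in\mathbb R^{d\times\ell}$ are i.i.d. with $\mathbb E\,SS^\top=I$, and:

(a) $\mathrm{Var}(\mathbf u^\top SS^\top\mathbf v)\le2\|\mathbf u\|^2\|\mathbf v\|^2/\ell$ for all $\mathbf u,\mathbf v$;

(b) some orthonormal basis $(\mathbf u_i)$ satisfies $\mathrm{Var}(\mathbf u_i^\top SS^\top\mathbf v)\ge\|\mathbf v\|^2/(2\ell)$ for all $i$ and $\mathbf v$.

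This covers the four families considered by Ye et al., normalized so that $\mathbb E\,SS^\top=I$.

**Lemma 1.** *Gaussian sketches satisfy Assumption 2. For $d\ge8$, so do Rademacher sketches, subsampled randomized Hadamard transforms (sampled with replacement), and sparse embeddings with independent signs and uniformly random row supports.*

### 2.3. Methods with Memory and Their Noise

**Definition 1.** An *$M$-vector method* is specified by a sketch size $\ell$, a matrix $B\in\mathbb R^{M\times M}$ and vectors $\mathbf b,\mathbf c\in\mathbb R^M$, all of which may depend on $\mu$ and $\Lambda$. It stores $X_t\in\mathbb R^{d\times M}$, starts from $X_0=0$, and iterates
$$x_t=X_t\mathbf c,\qquad g_t=S_tS_t^\top\nabla\phi(x_t),\qquad X_{t+1}=X_tB-g_t\mathbf b^\top.$$
Its *cost* is $2\ell/\ln(1/\rho)$, where
$$\rho=\sup_{\phi\in\mathcal C(\Lambda)}\limsup_{t\to\infty}\big(\mathbb E\phi(x_t)-\phi^*\big)^{1/t}.$$
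The cost is infinite if $\rho\ge1$.

The constant-step algorithm of Ye et al. has $M=1$. Heavy-ball and Nesterov methods with constant parameters have $M=2$.

Write the transfer function in lowest terms as
$$K(z)=\mathbf b^\top(zI-B)^{-1}\mathbf c=\frac{q(z)}{p(z)},$$
with $p$ monic and $\deg q<n:=\deg p\le M$. Define coefficients $T_j,D_j$ and, for a given $r>0$, the *noise gain* $J$ by
$$T(z,\lambda)=\frac{\lambda q}{p+\lambda q}=\sum_{j\ge1}T_j(\lambda)z^{-j},\qquad \frac{z\,(1-T)}{z-1}=\sum_{j\ge0}D_j(\lambda)z^{-j},\qquad J(\lambda)=\sum_{j\ge1}r^{-2j}T_j(\lambda)^2.$$
Let $\nabla_t=\nabla\phi(x_t)$ and $\xi_t=g_t-\nabla_t$. Put
$$\Sigma=\sum_{t\ge0}r^{-2t}\,\mathbb E\|\nabla_t\|^2,\qquad \Sigma_0=\sum_{t\ge0}r^{-2t}\|D_t(A)\nabla_0\|^2.$$

**Lemma 2.** *Under Assumptions 1–2,*
$$\nabla_t=D_t(A)\nabla_0-\sum_{s<t}T_{t-s}(A)\xi_s,\tag{2}$$
*and $\Sigma\ge\Sigma_0$. Moreover:*

*(i) If $\mathrm{tr}\,J(A)\le\ell/4$, then $\Sigma\le2\Sigma_0$.*

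*(ii) If $A$ is diagonal in the basis $(\mathbf u_i)$, $\nabla_0\ne0$ and $\mathrm{tr}\,J(A)\ge2\ell$, then $\Sigma=\infty$. For Gaussian sketches, $\mathrm{tr}\,J(A)\ge\ell$ suffices, in any basis.*

Thus an eigenvalue $\lambda$ uses up about $J(\lambda)$ columns of the sketch. The challenge is to determine how small $J$ can be for a given rate $r$ and memory $M$.

## 3. Convergence Analysis with $M$ Vectors

The following update stores the iterate and $M-1$ buffers, which start at zero:
$$x_{t+1}=x_t-\eta g_t-\sum_{k=2}^Ma_km_t^{(k)},\qquad m_{t+1}^{(k)}=\beta_km_t^{(k)}+g_t.\tag{3}$$

**Theorem 1.** *Let Assumptions 1–2 hold. Let $R$ attain the minimum in (1), and put $N=6464\,\mathcal Q_M(\Lambda)/\ell+12R(L)$. There are real coefficients $\eta,a_k,\beta_k$, depending only on $(\mu,\Lambda,M,\ell)$, for which (3) satisfies*
$$\mathbb E\phi(x_t)-\phi^*\le C\kappa N^2e^{-t/N}\big(\phi(x_0)-\phi^*\big)\qquad\text{for all }t\text{ and all }\phi\in\mathcal C(\Lambda).$$
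*In particular, the cost is $\mathcal O(\mathcal Q_M(\Lambda))$ whenever $\ell\le\mathcal Q_M(\Lambda)/R(L)$, which always allows $\ell=1$.*

**Remark 1.** By Markov's inequality, $N\ln(C\kappa N^2/(\epsilon\delta))$ iterations give relative error $\epsilon$ with probability $1-\delta$. For $M=1$ we have $N\asymp L/\mu+\sum_i\Lambda_i/(\mu\ell)$, the factor in the iteration bound of Ye et al. The coefficients are constructed explicitly in Appendix B.1.

## 4. Lower Bounds for $M$-Vector Methods

Fix $\gamma>0$ and $r=e^{-\gamma/2}$. Call a method *$\gamma$-stable* if $p(1)=0$ and, for every $\lambda\in[\mu,L]$, all zeros of $p+\lambda q$ lie in $|z|<r$. For such a method, Parseval's identity gives
$$J(\lambda)=\langle|T|^2\rangle\ \ge\ J_0(\lambda):=\big\langle|T|^2\cos^2(\varphi/2)\big\rangle.$$
For real $u$, define
$$\lambda(u)=\frac{\mu+Lu^2}{1+u^2},\qquad H(u)=\frac1{(1+u^2)\,J_0(\lambda(u))}.$$

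Two facts constrain $J_0$. The first says that fast convergence forces large noise gains, whatever the memory.

**Lemma 3.** *For a $\gamma$-stable method, $J_0\ge\gamma/4$ on $[\mu,L]$. If $L>\mu$, then $\int_{\mathbb R}H\le8\pi/(\gamma\sqrt\kappa)$.*

The second says that memory limits the degree of $J_0$ as a rational function of the eigenvalue. The cosine weight removes one pole, which is needed for the exact count.

**Lemma 4.** *For a $\gamma$-stable method, $J_0(\lambda)=\lambda^2U(\lambda)/V(\lambda)$ on $[\mu,L]$, where $U$ and $V$ are polynomials with $\deg U\le n-1$ and $\deg V\le n$.*

The next lemma turns a count of poles into a count of tangent lines, with no loss in $M$.

**Lemma 5.** *Let $H$ be an even rational function that is positive and integrable on $\mathbb R$. Suppose its poles in the upper half-plane, with multiplicity, are contained in a list $iv_1,iv_1,\zeta_2,\dots,\zeta_M$ of points of that half-plane. Then there are $v_2,\dots,v_M>0$ and $m_k\ge0$ with $\sum_km_k\le C\int_{\mathbb R}H$ such that*
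$$\min_{[u/e,\,u]}H\le\sum_{k=1}^M\frac{m_kv_k}{u^2+v_k^2}\qquad\text{for all }u>0.$$

**Lemma 6.** *There is an absolute constant $c_1>0$ such that, for every $\gamma$-stable $M$-vector method, some function $R$ of the form (1) satisfies*
$$J^*(\lambda):=\max_{[\mu,\lambda]}J\ \ge\ c_1\gamma R(\lambda)\qquad\text{for all }\lambda\in[\mu,L].$$

**Theorem 2.** *Under Assumptions 1–2, for every $M$-vector method there is $\phi\in\mathcal C(\Lambda)$ with*
$$\limsup_{t\to\infty}\big(\mathbb E\phi(x_t)-\phi^*\big)^{1/t}\ge\exp\big(-C\ell/\mathcal Q_M(\Lambda)\big).$$
*Hence, for each sketch family in Lemma 1, the optimal cost of $M$-vector methods is $\asymp\mathcal Q_M(\Lambda)$.*

Ye et al. give high-probability guarantees, whereas a bound in expectation could be driven by rare runs. The next result shows that typical runs are also slow.

**Theorem 3.** *There is an absolute integer $n_0$ with the following property. Let Assumption 1 hold, let the sketches be Gaussian, let $d\ge n_0$, and put $\Lambda_i'=\min\{\Lambda_i,\Lambda_{n_0}\}$. For every $M$-vector method there is $\phi\in\mathcal C(\Lambda)$ such that, almost surely,*
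$$\limsup_{t\to\infty}\big(\phi(x_t)-\phi^*\big)^{1/t}\ge\exp\big(-C\ell/\mathcal Q_M(\Lambda')\big).$$

Since $\mathcal Q_M(\Lambda')\ge(\Lambda_{n_0}/\Lambda_1)\mathcal Q_M(\Lambda)$, the cap costs only a constant factor for a fixed power law.

**Remark 2.** Reporting another combination $X_t\mathbf c'$ does not evade Theorem 2. Unless that output is identically zero, there is a least $j\ge1$ with $\mathbf b^\top B^{j-1}\mathbf c'\neq0$. Conditionally on $S_0,\dots,S_{t-1}$, the only random part of $X_{t+j}\mathbf c'$ is then a fixed nonzero multiple of $\xi_t$. By Assumption 2(b), its mean-square error is at least a fixed multiple of $\mathbb E\|\nabla_t\|^2$.

## 5. The Memory Hierarchy

Let $d_j=\#\{i:4^j\le\Lambda_i/\mu<4^{j+1}\}$ and $\mathcal Q_\infty=\big(\sum_{j\ge0}\sqrt{2^jd_j}\big)^2$.

**Corollary 1.** *For every profile, $\mathcal Q_M\ge\mathcal Q_\infty/8$ for all $M$, and $\mathcal Q_M\le\frac52\mathcal Q_\infty$ for $M\ge1+\lfloor\log_4\kappa\rfloor$.*

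By Cauchy–Schwarz, $\mathcal Q_\infty\le(1+\log_4\kappa)\sum_i\sqrt{\Lambda_i/\mu}$. Logarithmic memory therefore attains the square-root trace rate up to one logarithm. That logarithm cannot be removed within Definition 1: for $\Lambda_i=i^{-2}$ and $\mu=d^{-2}$, we have $\mathcal Q_\infty\asymp d\ln^2d$, while $\sum_i\sqrt{\Lambda_i/\mu}\asymp d\ln d$.

**Corollary 2.** *Let $\Lambda_i=i^{-a}$ with $a>1$, let $\mu=d^{-a}$ with $d\ge3$, and put $s_M=\sum_{j=0}^{M-1}(a-1)^j$. Up to constants depending on $a$ and $M$,*
$$\mathcal Q_M=\Theta\big(\kappa^{\,s_M/(2s_M-1)}\big).$$
*For $a=2$ and $M\le\ln d$, we have $\mathcal Q_M\asymp M^2d^{1+1/(2M-1)}$ with absolute constants.*

The exponent strictly decreases with $M$. For $a=2$, a time-invariant linear method needs order $\ln d/\ln\ln d$ vectors to reach cost $d\cdot\mathrm{polylog}(d)$, and this many suffice.

These conclusions are at odds with Theorem 3 of Yue et al. (2023), as stated in arXiv:2307.05753. That theorem asserts linear convergence in expectation, at cost $\mathcal O(\mathrm{tr}(A^{1/2})/\sqrt\mu)$, for the iteration
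$$x_t=y_t+\beta v_t,\qquad y_{t+1}=x_t-hg_t,\qquad v_{t+1}=y_{t+1}-y_t.\tag{4}$$
It uses one Gaussian direction per step, with $h=(14400\,\mathrm{tr}A^{1/2})^{-2}$ and $\beta=1-\sqrt{h\mu}$. Their bound is asserted for all sufficiently small finite-difference radii, so it would pass to the limit (4). The disagreement can be settled directly.

**Proposition 1.** *Let $A=\mathrm{diag}(1,1,1,\mu)$ with $\mu>0$ sufficiently small. Then (4), started at $y_0=v_0=0\ne x^*$, satisfies $\sum_t(\mathbb E\phi(x_t)-\phi^*)=\infty$.*

**Remark 3.** Hessian-aware sketching with a fixed preconditioner $P$ is a change of variables that replaces $A$ by $P^{-1/2}AP^{-1/2}$. Theorems 1–3 then apply to a profile for that matrix. The preconditioned trace bound of Ye et al. is again the case $M=1$.

## 6. Conclusion

For sketched methods with constant scalar coefficients on quadratics, formula (1) gives the optimal worst-case asymptotic cost at every memory size, up to absolute constants. The trace bound is optimal with one vector. On summable power-law profiles, each further vector gives a polynomial improvement.

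The lower bounds use time invariance in an essential way. They do not cover coefficient schedules, reused sketches, learned preconditioners or nonlinear updates.

## References

Arjevani Y, Shalev-Shwartz S, Shamir O (2016) On lower and upper bounds in smooth and strongly convex optimization. *J. Mach. Learn. Res.* 17.

Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8:233–248.

*Critical batch size and the single-sample rule for zeroth-order SGD under interpolation* (2026). arXiv:2612.24408.

Dorn Y, et al. (2026) Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

Janson S (1997) *Gaussian Hilbert Spaces*. Cambridge University Press.

Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26:57–95.

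Lucas J, Sun S, Zemel R, Grosse R (2019) Aggregated momentum: Stability through passive damping. *ICLR*.

Malladi S, et al. (2023) Fine-tuning language models with just forward passes. *NeurIPS* 36.

Nesterov Y, Spokoiny V (2017) Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17:527–566.

Song M, Zhang L, Li B, He N, Muehlebach M, Oh S (2026) Zeroth-order optimization at the edge of stability. arXiv:2604.14669.

Tannenbaum A (1980) Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32:1–16.

Willems JC, Blankenship GL (1971) Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automat. Control* 16:292–299.

Wu W, et al. (2026) Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.

Yarotsky D (2025) Corner gradient descent. arXiv:2504.12519.

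Yarotsky D, Velikanov M (2024) SGD with memory: Fundamental properties and stochastic acceleration. arXiv preprint.

Ye H, Chang X, Chen X (2025) A unified zeroth-order optimization framework via oblivious randomized sketching. arXiv:2510.10945.

Yue P, Yang L, Fang C, Lin Z (2023) Zeroth-order optimization with weak dimension dependency. *COLT*; arXiv:2307.05753.

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 1

For a Gaussian sketch, the variance in Assumption 2 equals $(\|\mathbf u\|^2\|\mathbf v\|^2+(\mathbf u^\top\mathbf v)^2)/\ell$.

For the other three families, $SS^\top$ has unit diagonal and its off-diagonal entries have second moment $1/\ell$. The law of $S$ is invariant under sign changes of rows, so the entries above the diagonal are centered and uncorrelated. The variance is therefore
$$\frac1\ell\sum_{i<j}(u_iv_j+u_jv_i)^2=\frac1\ell\Big(\|\mathbf u\|^2\|\mathbf v\|^2+(\mathbf u^\top\mathbf v)^2-2\sum_iu_i^2v_i^2\Big).$$
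This gives (a). For (b), use the discrete cosine basis, whose squared entries are at most $2/d\le1/4$. ∎

### A.2. Proof of Lemma 2

Write $K=\sum_{j\ge1}k_jz^{-j}$. Then $x_t=-\sum_{s<t}k_{t-s}g_s$. Along an eigenvector with eigenvalue $\lambda$, the generating series in $1/z$ therefore satisfy
$$(1+\lambda K)\nabla(z)=\frac z{z-1}\nabla_0-\lambda K\xi(z).$$
This gives (2).

The $\xi_s$ are square-integrable martingale differences. With $(\lambda_i,\mathbf a_i)$ the eigenpairs of $A$, it follows that
$$\mathbb E\|\nabla_t\|^2=\|D_t(A)\nabla_0\|^2+\sum_{s<t}\sum_iT_{t-s}(\lambda_i)^2\,\mathbb E(\mathbf a_i^\top\xi_s)^2.$$
Multiply by $r^{-2t}$ and sum. This shows $\Sigma\ge\Sigma_0$.

In case (i), Assumption 2(a) shows that each partial sum $\Sigma'$ of $\Sigma$ satisfies $\Sigma'\le\Sigma_0+\Sigma'/2$. In case (ii), Assumption 2(b), or the Gaussian formula in A.1, gives $\Sigma\ge\|\nabla_0\|^2+\Sigma$. ∎

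### A.3. Proof of Lemma 3

Since $p(1)=0$, we have $\sum_jT_j=T(1,\lambda)=1$. On $z=re^{i\varphi}$,
$$\operatorname{Im}T=-\sum_{j\ge1}T_jr^{-j}\sin j\varphi,\qquad \frac{r\sin\varphi}{|1-z|^2}=\sum_{j\ge1}r^j\sin j\varphi.$$
Hence $1=-\langle\operatorname{Im}T\cdot2r\sin\varphi/|1-z|^2\rangle$.

Put $\Phi=p/q$, so that $T=\lambda/(\lambda+\Phi)$ and $|\operatorname{Im}T|/|T|=|\operatorname{Im}\Phi|/|\lambda+\Phi|$. The finitely many zeros of $q$ on the circle can be ignored. Write $\sin\varphi=2\sin(\varphi/2)\cos(\varphi/2)$ and note that $|1-z|^2\ge4r\sin^2(\varphi/2)$. Cauchy–Schwarz then gives
$$\frac1{J_0(\lambda)}\le\Big\langle\frac{(\operatorname{Im}\Phi)^2}{|\lambda+\Phi|^2}\cdot\frac{4r}{|1-z|^2}\Big\rangle.\tag{5}$$
The first factor is at most $1$. The second has average $4r/(1-r^2)\le4/\gamma$. This proves $J_0\ge\gamma/4$.

Now let $L>\mu$. By $\gamma$-stability, $(p+\mu q)/(p+Lq)$ is holomorphic on $|z|\ge r$, including at infinity. It avoids $(-\infty,0]$ there, because the value $-u^2$ would give a zero of $p+\lambda(u)q$. Its principal square root $F$ is thus holomorphic, with $F(1)=\kappa^{-1/2}$.

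At a point of the circle, $\Phi\notin[-L,-\mu]$, so we may write
$$\Phi+\tfrac{L+\mu}2=\tfrac{L-\mu}2\cosh(a+ib),\qquad a>0.$$
Then $F=\tanh\frac{a+ib}2$, and
$$\operatorname{Re}F=\frac{\sinh a}{\cosh a+\cos b}\ge\frac12\tanh a.$$

Let $\nu$ be the image of $du/(\pi(1+u^2))$ under $\lambda(u)$. It is the arcsine law on $[\mu,L]$, and
$$\int\frac{d\nu(\lambda)}{\lambda+\Phi}=\frac2{(L-\mu)\sinh(a+ib)}.$$
Taking imaginary parts and multiplying by $-\operatorname{Im}\Phi$, we get
$$\int\frac{(\operatorname{Im}\Phi)^2}{|\lambda+\Phi|^2}\,d\nu=\frac{\sinh a\cosh a\,\sin^2b}{\sinh^2a+\sin^2b}\le\tanh a\le2\operatorname{Re}F.$$
Integrate (5) against $\nu$, and apply Poisson's formula for the exterior of the disc at the point $1$:
$$\frac1\pi\int_{\mathbb R}H=\int\frac{d\nu}{J_0}\le\frac{8r}{1-r^2}F(1)\le\frac8{\gamma\sqrt\kappa}.\qquad∎$$

### A.4. Proof of Lemma 4

Substitute $z=r(1+s)/(1-s)$ and define
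$$P(s)=(1-s)^n(p+\lambda q)(z),\qquad Q(s)=(1-s)^{n-1}q(z).$$
The polynomial $P$ has degree $n$, has all its zeros in $\operatorname{Re}s<0$, and has coefficients affine in $\lambda$. Its value $P(1)=(2r)^n$ does not depend on $\lambda$. The polynomial $Q$ has degree less than $n$.

Consider the equation
$$P(s)Y(-s)+P(-s)Y(s)=Q(s)Q(-s)$$
for a real polynomial $Y$ of degree less than $n$. Both sides are even of degree at most $2n-2$, so this is an $n\times n$ linear system. The system is nonsingular: $P(s)$ and $P(-s)$ are coprime, so a solution of the homogeneous equation is divisible by $P$ and hence zero. By Cramer's rule, $Y(1)$ is a ratio of polynomials in $\lambda$ of degrees at most $n-1$ and $n$.

On the circle, $s=i\omega$ with $\omega=\tan(\varphi/2)$, and
$$|T|^2\cos^2(\varphi/2)=\lambda^2|Q/P|^2=2\lambda^2\operatorname{Re}(Y/P).$$
The measure $d\varphi/(2\pi)=d\omega/(\pi(1+\omega^2))$ is the harmonic measure of the right half-plane at $s=1$. Therefore $J_0=2\lambda^2Y(1)/(2r)^n$. ∎

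### A.5. Proof of Lemma 5

Put $I=\int_{\mathbb R}H$, $t_1=\ln v_1$, and $t_k=\ln|\zeta_k|$ for $k\ge2$.

*Step 1: the centers.* Call $t\in\mathbb R$ *bad* if, for some integer $j\ge1$, the interval $[t-j,t+j]$ contains at least $j$ of the $t_k$. Call it *good* otherwise.

Among these witnessing intervals, repeatedly choose a longest one that is disjoint from those already chosen. The chosen radii sum to at most $M$. Every witness meets a chosen interval at least as long as itself, so the doubled chosen intervals cover the bad set. They split into at most $M$ intervals of radius $2$.

One of these intervals contains $t_1$. Move its center to $t_1$, round the other centers to $t_1+\mathbb Z$, and discard repetitions. We obtain at most $M$ distinct centers $\tau_k\in t_1+\mathbb Z$, with $\tau_1=t_1$, such that every bad point is within distance $4$ of a center. Put $v_k=e^{\tau_k}$. Unused indices receive weight zero.

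*Step 2: the weights.* Let $\mathcal B(u)=\prod_\zeta(u-\zeta)/(u-\bar\zeta)$, with the product over the list in the statement. If $t$ is good, the $j$th nearest $t_k$ is at distance greater than $j$. So on the circle $|u|=e^t$ the function $H$ has no pole, and
$$|\mathcal B(u)|\ge\prod_{j\ge1}\tanh^2(j/2)\ge c.$$

The function $uH(u)\mathcal B(u)$ is bounded and holomorphic in the upper half-plane. Its modulus is therefore at most the Poisson integral of $|x|H(x)$. For $0<y<\pi$, this gives
$$\int_0^\infty|H\mathcal B|(\varrho e^{iy})\,d\varrho\le\int_{\mathbb R}H(x)\int_0^\infty\frac{|x|\sin y\;d\varrho}{\pi\big((\varrho-x\cos y)^2+x^2\sin^2y\big)}\,dx\le I.$$
Let $\alpha(t)$ be the mean of $|uH(u)|$ over $|u|=e^t$. Averaging over $y$ and using that $H$ is even, we get $\int_{\rm good}\alpha\le CI$. Define
$$\bar m_k=\int_{\tau_k-8}^{\tau_k+8}\big(e^tH(e^t)+\alpha(t)\mathbf 1_{\rm good}(t)\big)\,dt.$$
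Each point lies in at most $17$ of these intervals, so $\sum_k\bar m_k\le CI$.

*Step 3: the bound.* Let $u=e^t$. If $|t-\tau_k|\le7$ for some $k$, then
$$u\min_{[u/e,u]}H\le2\int_{u/e}^uH\le2\bar m_k.$$

Otherwise, let $\tau_-<t<\tau_+$ be the neighboring centers, with weights $\bar m_\pm$. Every point of $(\tau_-+4,\tau_+-4)$ is good. Choose $t_-\in(\tau_-+4,\tau_-+5)$ and $t_+\in(\tau_+-5,\tau_+-4)$ with $\alpha(t_\pm)\le\bar m_\pm$.

The function $uH(u)$ is odd and holomorphic on $e^{t_-}\le|u|\le e^{t_+}$, so its Laurent series there has no constant term. Apply Cauchy's estimates on the inner circle for the negative powers and on the outer circle for the positive powers. Summing the geometric series gives
$$uH(u)\le2\bar m_-e^{t_--t}+2\bar m_+e^{t-t_+}.$$
If $\tau_-$ does not exist, there are no poles inside, and the negative powers are absent. If $\tau_+$ does not exist, there are no poles outside and $uH(u)\to0$ at infinity, so the positive powers are absent.

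In every case, $u\min_{[u/e,u]}H\le C\sum_k\bar m_ke^{-|t-\tau_k|}$. Since $e^{-|t-\tau_k|}\le2uv_k/(u^2+v_k^2)$, we may take $m_k=2C\bar m_k$. ∎

### A.6. Proof of Lemma 6

For $\lambda\le2\mu$, Lemma 3 gives
$$\frac1{J^*(\lambda)}\le\frac4\gamma\le\frac6\gamma\cdot\frac{2\mu}{\lambda+\mu}.$$
This finishes the proof if $L\le2\mu$.

Otherwise, Lemma 4 gives
$$H(u)=\frac{\hat V(u^2)}{(\mu+Lu^2)^2\,\hat U(u^2)}$$
for polynomials $\hat U,\hat V$ with $\deg\hat U\le M-1$. So Lemma 5 applies with $v_1=\kappa^{-1/2}$. By Lemma 3, its weights satisfy $\sum_km_k\le C/(\gamma\sqrt\kappa)$. Put $\theta_k=Lv_k^2$, so that $\theta_1=\mu$.

For $\lambda>2\mu$, take $u=\sqrt{(\lambda-\mu)/L}$. Then $\lambda/(2L)\le u^2\le1$, and $\lambda(u')\le\lambda$ for $0\le u'\le u$. Hence
$$\frac1{J^*(\lambda)}\le2\min_{[u/e,u]}H\le2\sqrt\kappa\sum_km_k\frac{2\sqrt{\mu\theta_k}}{\lambda+\theta_k}.$$
The sum of the two upper bounds is valid on all of $[\mu,L]$, and its coefficients total at most $C/\gamma$. Normalizing the coefficients gives the weights $w_k$. ∎

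## Appendix B. Proof of Theorems and Corollaries

### B.1. Proof of Theorem 1

*Construction.* Rescale so that $\mu=1$, and put $b_k=\sqrt{\theta_k}$. Among the indices $k\ge2$, merge equal nodes and drop zero weights. Define
$$Z(s)=1+\sum_{k\ge2}w_k\frac{b_ks}{s+b_k},\qquad G(s)=sZ(s),\qquad \Psi(s)=G(s)-\tfrac12.$$
For $s>0$ we have $s\le G(s)\le s+s^2$. So $\Psi$ has a zero $s_0\in[\frac13,\frac12]$. Set
$$r=\frac{N-s_0}{N+s_0},\qquad s=N\,\frac{z-r}{z+r},\qquad K(z)=\frac1{\Psi(s)}-\frac1{\Psi(N)}.$$
The points $z=1$ and $z=\infty$ correspond to $s=s_0$ and $s=N$. The region $|z|\ge r$ corresponds to the closed right half-plane. Also $r^2\le e^{-4s_0/N}\le e^{-1/N}$.

The function $\Psi(s)/s=Z(s)-1/(2s)$ increases from $-\infty$ to $\infty$ between consecutive poles. Counting degrees, the zeros of $\Psi$ are $s_0$ and at most $M-1$ simple negative zeros. Since $K(\infty)=0$, partial fractions give
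$$K(z)=\frac1{z-1}\Big(\eta+\sum_{k\ge2}\frac{a_k}{z-\beta_k}\Big)$$
with real coefficients. This is the transfer function of (3).

*Stability.* Since $N\ge12R(L)\ge\sqrt L$,
$$Z(N)\ge Z(\sqrt L)\ge\frac12\sum_{k\ge1}w_k\frac{b_kL}{L+\theta_k}=\frac L{4R(L)}.$$
Hence $\Psi(N)\ge3L-\frac12\ge2L$.

For $\lambda\in[1,L]$, put $\lambda'=\lambda/(1-\lambda/\Psi(N))\in[\lambda,2\lambda]$ and $y=\lambda'-\frac12\in[\lambda'/2,2\lambda]$. Direct substitution gives
$$T=1-\frac{\lambda'}\lambda+\frac{\lambda'^2}{\lambda y}\,W,\qquad W=\frac y{G+y},\qquad\frac{\lambda'^2}{\lambda y}\le4.$$
For $\operatorname{Re}s\ge0$ with $s\ne0$, we have $\operatorname{Re}(Z+y/s)\ge1$. So $G+y$ has no zero in the closed right half-plane. As $W$ vanishes at $s=\infty$, the function $T$ is holomorphic on $|z|\ge r$.

*Noise gain.* The function $T$ has mean zero on the circle, and the circle average corresponds to the measure $N\,d\omega/(\pi(N^2+\omega^2))$ on $s=i\omega$. Therefore
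$$J(\lambda)\le16\langle|W|^2\rangle\le\frac{16}{\pi N}\int_{\mathbb R}|W(i\omega)|^2d\omega.$$

The function $Z/(G+y)$ is holomorphic in the closed right half-plane and equals $1/s+\mathcal O(s^{-2})$ at infinity. By Cauchy's theorem, its real part on the imaginary axis has integral $\pi$. That real part is $y\operatorname{Re}Z/|G+y|^2$, so
$$\int_{\mathbb R}|W|^2\operatorname{Re}Z\;d\omega=\pi y.$$

For $|\omega|\le\sqrt\lambda/5$, we have $|G|\le|\omega|+\omega^2\le y/2$, and so $|W|\le2$. For larger $|\omega|$,
$$\operatorname{Re}Z=1+\sum_{k\ge2}w_k\frac{b_k\omega^2}{\omega^2+\theta_k}\ge\frac\lambda{50R(\lambda)}.$$
Thus $\int|W|^2\le\frac85\sqrt\lambda+100\pi R(\lambda)\le101\pi R(\lambda)$, and $J(\lambda)\le1616R(\lambda)/N$.

*Conclusion.* As $R$ is increasing, every Hessian in the class has $\mathrm{tr}\,J(A)\le\ell/4$, and $J\le C$ on $[1,L]$. Since $T(1,\lambda)=1$, the function $z(1-T)/(z-1)$ is holomorphic on $|z|\ge r$. By Parseval's identity,
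$$\Sigma_0\le\Big(\frac r{1-r}\Big)^2(1+\max J)\,\|\nabla_0\|^2\le CN^2\|\nabla_0\|^2.$$
Lemma 2(i) now gives $\mathbb E\|\nabla_t\|^2\le CN^2e^{-t/N}\|\nabla_0\|^2$. The theorem follows from $2\mu(\phi-\phi^*)\le\|\nabla\phi\|^2\le2L(\phi-\phi^*)$. ∎

### B.2. Proof of Theorem 2

Put $\gamma=2\ell/(c_1\mathcal Q_M)$ and $r=e^{-\gamma/2}$. Suppose the limit superior is less than $r^2$ for every $\phi\in\mathcal C(\Lambda)$. Then $\Sigma<\infty$ for every such $\phi$.

For $\lambda\in[\mu,L]$, take a Hessian with eigenvalues $\lambda,\mu,\dots,\mu$, and take $\nabla_0$ along the first eigenvector. Since $\Sigma_0<\infty$, the rational function
$$\frac{z\,(1-T)}{z-1}=\frac{z\,p}{(z-1)(p+\lambda q)}$$
has no pole in $|z|\ge r$. As $p$ and $q$ are coprime, the method is $\gamma$-stable.

Now let $\lambda_i$ maximize $J$ on $[\mu,\Lambda_i]$, let $A=\sum_i\lambda_i\mathbf u_i\mathbf u_i^\top$, and let $x^*\ne0$. This objective belongs to $\mathcal C(\Lambda)$. Lemma 6 gives $\mathrm{tr}\,J(A)\ge c_1\gamma\mathcal Q_M=2\ell$. Then $\Sigma=\infty$ by Lemma 2(ii), a contradiction.

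The matching upper bound on the cost is Theorem 1 with $\ell=1$. ∎

### B.3. Proof of Theorem 3

Let $\varepsilon_0,c_0$ be as in Lemma 7, and put $n_0=\lceil2/\varepsilon_0\rceil$. Take $x^*\ne0$. Almost surely, $\|S_t\|$ grows subexponentially.

The iterates satisfy
$$\sum_{j\le n}p_jx_{t+j}=-\sum_{j<n}q_jg_{t+j},\tag{6}$$
where $p_j,q_j$ are the coefficients of $p,q$. If $\nabla_t\to0$ geometrically, then $g_t\to0$, and (6) forces $p(1)x^*=0$. So the theorem holds when $p(1)\ne0$. From now on assume $p(1)=0$.

*The instance.* Put $\gamma=2\ell/(c_0c_1\mathcal Q_M(\Lambda'))$. Let $r_*$ be the largest modulus of a zero of $p+\lambda q$ over $\lambda\in[\mu,\Lambda_{n_0}]$. We choose $r>r_*$ with $r\ge e^{-\gamma/2}$ and
$$\sum_iJ^*(\Lambda_i')\ge2\ell/c_0.$$
If $r_*<e^{-\gamma/2}$, take $r=e^{-\gamma/2}$ and apply Lemma 6 to $\Lambda'$. Otherwise, take $r$ slightly above $r_*$. This works because, for some $\lambda$, the function $T$ has a pole of modulus $r_*$, so $J(\lambda)\to\infty$ as $r\downarrow r_*$.

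For $1\le j\le d/n_0$, give $A$ an eigenvalue of multiplicity $n_0$ at a maximizer of $J$ on $[\mu,\Lambda_{jn_0}]$. Set the remaining eigenvalues to $\mu$. Then $\phi\in\mathcal C(\Lambda)$, and monotonicity of $J^*$ gives
$$\mathrm{tr}\,J(A)\ge\tfrac12\sum_iJ^*(\Lambda_i')\ge\ell/c_0,\qquad\|J(A)\|\le\mathrm{tr}\,J(A)/n_0.$$

*The potential.* Let $\mathbb E_t$ denote expectation given $S_0,\dots,S_{t-1}$. Consider the Hilbert space of vector sequences with squared norm $\sum_{j\ge0}r^{-2j}\|\mathbf v_j\|^2$. Let $V_t$ be the squared norm of $(\mathbb E_t\nabla_{t+j})_{j\ge0}$.

By (2), $V_{t+1}=\|y+\zeta\|^2$, where $y=(\mathbb E_t\nabla_{t+1+j})_j$ and $\zeta=(-T_{j+1}(A)\xi_t)_j$. These satisfy
$$\|y\|^2=r^2\big(V_t-\|\nabla_t\|^2\big),\qquad\|\zeta\|^2=r^2\,\xi_t^\top J(A)\,\xi_t.$$
By the Gaussian formula in A.1,
$$\sigma^2:=\mathbb E_t\|\zeta\|^2\ge r^2\,\mathrm{tr}\,J(A)\,\|\nabla_t\|^2/\ell.$$
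The variance of $\zeta$ in any unit direction is at most $2r^2\|J(A)\|\|\nabla_t\|^2/\ell\le\varepsilon_0\sigma^2$. Lemma 7 therefore gives
$$\mathbb E_t\ln V_{t+1}\ge\ln\big(\|y\|^2+c_0\sigma^2\big)\ge\ln(r^2V_t).$$
It also bounds the conditional variance of $\ln V_{t+1}$ by an absolute constant. Since $V_0>0$, the strong law for martingale differences yields $\liminf_tV_t^{1/t}\ge r^2$ almost surely.

*Return to the iterates.* Since $p(1)=0$, equation (6) becomes
$$\sum_{j\le n}(p_jI+q_jA)\nabla_{t+j}=-A\sum_{j<n}q_j\xi_{t+j},\qquad q_n=0.$$
The characteristic roots of this recursion have modulus less than $r$. Taking conditional expectations shows that, for $t\ge n$, the sequence $(\mathbb E_t\nabla_{t+j})_j$ is a fixed bounded linear function of $(\nabla_s,\xi_s)_{t-n\le s<t}$. Also $\|\xi_s\|\le(1+\|S_s\|^2)\|\nabla_s\|$. Hence $\limsup_t\|\nabla_t\|^{2/t}\ge r^2\ge e^{-\gamma}$ almost surely. ∎

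### B.4. Proof of Corollary 1

With $\theta_k=\mu e^{2\tau_k}$, we have
$$R(\mu e^{2t})=\frac{e^t}{f(t)},\qquad f(t)=\sum_kw_k\operatorname{sech}(t-\tau_k).\tag{7}$$
Since $\operatorname{sech}x\le2e^{-|x|}$, it follows that $\sum_j2^j/R(4^j\mu)\le8$. By Cauchy–Schwarz,
$$\sum_iR(\Lambda_i)\ge\sum_jd_jR(4^j\mu)\ge\mathcal Q_\infty/8.$$

For the upper bound, use the nodes $4^j\mu$ for $0\le j\le\log_4\kappa$, with weights $w_j$ proportional to $\sqrt{2^jd_j}$. Each $\Lambda_i$ in band $j$ then has $R(\Lambda_i)\le\frac52\,2^j/w_j$. Summing proves the claim. ∎

### B.5. Proof of Corollary 2

Put $b=1-2/a\in(-1,1)$ and $\bar t=\frac a2\ln d$. We may assume $0=\tau_1\le\dots\le\tau_M\le\bar t$. Comparing the sum with $\int_1^dR(x^{-a})\,dx$ and using (7), we find that $\sum_iR(i^{-a})$ equals
$$d\int_0^{\bar t}\frac{e^{bt}}{f(t)}\,dt$$
up to factors depending only on $a$. Let $\Delta(t)=\min_k|t-\tau_k|$. Always $f\le2e^{-\Delta}$, and equal weights give $f\ge e^{-\Delta}/M$.

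*Fixed $M$.* The function $bt+\Delta(t)$ has at most $2M$ linear pieces, with nonzero slopes $b\pm1$. So $\mathcal Q_M=\Theta(de^y)$, where $y$ is the least possible maximum of this function on $[0,\bar t]$.

The maximum occurs at a midpoint between centers or at $\bar t$. It is at most $y$ exactly when
$$(a-1)\tau_{k+1}\le ay+\tau_k\quad(k<M),\qquad(a-1)\ln d\le y+\tau_M.$$
Chaining these inequalities gives $(a-1)^M\ln d\le(2s_M-1)y$, and taking equalities attains this value. Since $(a-1)^M=1+(a-2)s_M$, we obtain $de^y=d^{\,as_M/(2s_M-1)}$. Finally, $\kappa=d^a$.

*The case $a=2$.* Here $b=0$. Put $\delta=\ln d/(2M-1)\ge\frac12$. Equal weights and $\tau_k=2(k-1)\delta$ give $\int1/f\le M(2M-1)e^\delta$.

For any nodes and weights, the set $E=\{t\in[0,\ln d]:\Delta(t)\ge\delta-\frac12\}$ has measure at least $M-\frac12$, because $\tau_1=0$. Moreover $\int_Ef\le4e^{1/2-\delta}$. By Cauchy–Schwarz, $\int_E1/f\ge cM^2e^\delta$. ∎

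### B.6. Proof of Proposition 1

Iteration (4) is a two-vector method with $\ell=1$ and
$$K(z)=\frac{h\,((1+\beta)z-\beta)}{(z-1)(z-\beta)}.$$
As $\mu\to0$, we have $\beta\to1$ and $h\to h_0=43200^{-2}$. Hence
$$T(z,1)\to\frac{h_0(2z-1)}{z^2-2(1-h_0)z+1-h_0},$$
whose poles have modulus $\sqrt{1-h_0}<1$.

For a stable filter $(b_1z+b_2)/(z^2+a_1z+a_2)$, the sum of the squared coefficients is
$$\frac{(b_1^2+b_2^2)(1+a_2)-2b_1b_2a_1}{(1-a_2)\big((1+a_2)^2-a_1^2\big)}.$$
With $r=1$, this gives $J(1)\to(2+3h_0)/(4-3h_0)>\frac12$. For small $\mu$ we thus have $\mathrm{tr}\,J(A)\ge3J(1)>1$. The Gaussian case of Lemma 2(ii) yields $\sum_t\mathbb E\|\nabla_t\|^2=\infty$, and $\|\nabla_t\|^2\le2(\phi(x_t)-\phi^*)$ completes the proof. ∎

## Appendix C. Other Useful Lemmas

We use two published facts about polynomials in finitely many Gaussian variables.

- A nonzero, nonnegative polynomial $X$ of degree at most four satisfies $\Pr(X\le\varepsilon\,\mathbb EX)\le C\varepsilon^{1/4}$ (Carbery and Wright 2001). Together with Markov's inequality, this gives $\mathbb E\ln^2(X/\mathbb EX)\le C_1^2$ for an absolute constant $C_1$.
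- A polynomial $\zeta$ of degree at most two satisfies $\mathbb E|\zeta|^4\le81(\mathbb E|\zeta|^2)^2$ by hypercontractivity (Janson 1997, Chapter 5). By Cauchy–Schwarz, the same holds for polynomials with values in a Hilbert space.

**Lemma 7.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Let $\zeta$ be a centered Gaussian polynomial of degree at most two with values in a real Hilbert space, and let $\sigma^2=\mathbb E\|\zeta\|^2$. Suppose its variance in every unit direction is at most $\varepsilon_0\sigma^2$. Then, for every $y$ with $\|y\|+\sigma>0$,*
$$\mathbb E\ln\|y+\zeta\|^2\ge\ln\big(\|y\|^2+c_0\sigma^2\big),\qquad\mathrm{Var}\big(\ln\|y+\zeta\|^2\big)\le C_1^2.$$

**Proof.** Put $X=\|y+\zeta\|^2$. The first fact gives the variance bound, and also $\mathbb E\ln X\ge\ln(\|y\|^2+\sigma^2)-C_1$. This proves the lemma when $\sigma^2\ge2e^{C_1}\|y\|^2$, provided $c_0\le e^{-C_1}/2$.

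Otherwise, scale so that $\|y\|=1$ and $\sigma^2\le2e^{C_1}$. Let $a$ be the component of $\zeta$ along $y$. Then $\mathbb Ea=0$, $\mathbb Ea^2\le\varepsilon_0\sigma^2$, and
$$\ln X=\ln\big((1+a)^2\big)+\ln\Big(1+\frac{\|\zeta\|^2-a^2}{(1+a)^2}\Big).$$

For the first term, the variable $\ln((1+a)^2)-2a$ is at least $-2a^2$ when $|a|\le\frac12$, and its $L^2$ norm is at most $C$ by the first fact. The second fact gives $\Pr(|a|>\frac12)\le C\varepsilon_0^2\sigma^4$. By Cauchy–Schwarz, the first term has mean at least $-C\varepsilon_0\sigma^2$.

The second term is nonnegative. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $1/324-4\varepsilon_0$ we have both $\|\zeta\|^2\ge\sigma^2/2$ and $|a|\le\sigma/2$. On that event the term is at least $\ln(1+\sigma^2/(2+\sigma)^2)\ge c\sigma^2$.

For small enough $\varepsilon_0$ and $c_0$, it follows that $\mathbb E\ln X\ge c_0\sigma^2\ge\ln(1+c_0\sigma^2)$. ∎
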